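# The Optimal Oblivious Projector for the MAXCUT Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semidefinite program of order $n$ can be reduced to order $k$ by substituting $X=P^\top YP$, where the $k\times n$ projector $P$ is sampled without looking at the data. We ask which distribution of $P$ is best for the MAXCUT relaxation, and answer this for every $k$ and $n$. The largest fraction of the surplus over a random cut that can be guaranteed in expectation is $f(k/n)^2$, up to an error of at most $2/(n-1)$. Here $f$ is an explicit piecewise linear function, and $f(\alpha)^2\sim 2\alpha/\pi$ as $\alpha\to0$. The optimum is attained by a projector with a single nonzero entry in each column and an odd number in each row, and its projected problem is always feasible. The Bernoulli–Gaussian projectors in current use are worse by a factor of at least $(4/\pi-o(1))\ln(n/k)$, whatever their density. The proof determines the largest Rademacher mean width of a section of the cube, by means of a sharp inequality for the first moment of a Rademacher sum.

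## 1. Introduction

Random projections replace a large optimization problem by a smaller one whose solution can be lifted back. They have been developed for linear [17], quadratic [7] and conic [13] programs. The projector is usually chosen because it satisfies the Johnson–Lindenstrauss lemma, and the error is then bounded through the approximate preservation of inner products. From this point of view a dense Gaussian matrix is the benchmark, and sparsity is a concession to speed.

For semidefinite programming (SDP), Bluhm and Stilck França [3] proposed compressing the data by the positive map $A\mapsto PAP^\top$. They gave additive error bounds and showed that general SDPs cannot be sketched accurately. Guedes-Ayala, Poirion, Schewe and Takeda [8] studied this reduction for the projector of [7], whose independent entries are Gaussian with probability $\gamma$ and zero otherwise. Their bounds weaken as $\gamma$ decreases. In their MAXCUT experiments the quality depends strongly on the graph, and the projected problem becomes infeasible when $\gamma$ is too small, so the density has to be tuned.

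In this paper we optimize over all distributions of the projector. The projector must be *oblivious*, that is, independent of the graph, and we judge it by the fraction of the surplus that it retains on its worst instance. To our knowledge this question has not been considered before. Let $f$ be the piecewise linear function through the points

$$\left(\frac1b,\ 2^{1-b}\binom{b-1}{(b-1)/2}\right),\qquad b=1,3,5,\dots$$

We show that the optimal fraction is $f(k/n)^2+O(1/n)$. It is attained by a variant of CountSketch [5, 6] whose buckets have prescribed odd sizes. Parity matters: for $k=n/2$, buckets of size two guarantee $1/4$, while buckets of sizes one and three guarantee $25/64$. We also show that no choice of $\gamma$ brings the projector of [7, 8] within a constant factor of the optimum as $k/n\to0$.

The upper bound comes from an extremal problem for sections of the cube. The use of John's decomposition in such problems goes back to Ball [1], and it was applied to the Gaussian mean width in [2, 14]. Vu [16] recently proved that blocks of nearly equal sizes maximize the volume of a section. We need the mean width with respect to random signs, for which odd blocks turn out to be extremal. This requires an upper bound on $\mathbb E|\sum_j a_j\varepsilon_j|$ in terms of $\|a\|_2$ and $\|a\|_\infty$. König, Schütt and Tomczak-Jaegermann [12] showed that this moment is $\sqrt{2/\pi}\,\|a\|_2+O(\|a\|_\infty)$, and Yu [18] obtained the error $O(\|a\|_\infty^2/\|a\|_2)$. These estimates would suffice for the limiting constant $2/\pi$, but not for the curve $f$. For $\|a\|_\infty=1$ we find the least upper bound that is concave in $\|a\|_2^2$.

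Section 2 defines the projected problem and the new projector. Section 3 proves the properties of Rademacher sums that we need. Section 4 contains the main results. Section 5 discusses the computational cost, and Section 6 concludes.

## 2. Projecting the MAXCUT Relaxation

Throughout, $n\ge2$ and $1\le k\le n$. The variables $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs, $\|\cdot\|$ is the Euclidean norm, and $y_+=\max(y,0)$.

For a symmetric $n\times n$ matrix $C$ with zero diagonal and $P\in\mathbb R^{k\times n}$, the original and projected problems are

$$\sigma(C)=\max\{\langle C,X\rangle:\ X\succeq0,\ \operatorname{diag}X=\mathbf 1\},$$

$$\sigma_P(C)=\max\{\langle C,P^\top YP\rangle:\ Y\succeq0,\ \operatorname{diag}(P^\top YP)=\mathbf 1\}.$$

We put $\sigma_P(C)=-\infty$ if the second problem is infeasible. We write $\sigma_P^{\le}(C)$ for its value under the weaker constraint $\operatorname{diag}(P^\top YP)\le\mathbf 1$, so that $\sigma_P\le\sigma_P^\le\le\sigma$. Lower bounds will be proved for $\sigma_P$ and upper bounds for $\sigma_P^\le$. In particular, the upper bounds do not rely on infeasibility.

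For a graph with adjacency matrix $A$ and Laplacian $L$, the MAXCUT objective is $\langle L,X\rangle=\operatorname{Tr}L+\langle -A,X\rangle$. The term $\operatorname{Tr}L$ is the mean value of a random cut, and $\sigma(-A)$ is the *surplus*. The MAX-2-SAT relaxation has the same form once its constant term is removed. We say that a random projector $P$ *guarantees* the fraction $\rho$ if

$$\mathbb E\,\sigma_P(C)\ge\rho\,\sigma(C)\quad\text{for every }C.$$

The answer involves the numbers $\mu_b=\mathbb E|\varepsilon_1+\dots+\varepsilon_b|$ and $c_b=\mu_b/b$. For odd $b$ we have the standard identities

$$c_b=2^{1-b}\binom{b-1}{(b-1)/2},\qquad \mathbb P[\varepsilon_1+\dots+\varepsilon_b=1]=c_{b+2}=\frac{b}{b+1}c_b,\qquad \mu_{b+1}=\mu_b. \tag{1}$$

Let $M:[1,\infty)\to\mathbb R$ be the piecewise linear interpolation of $\mu_b$ at the odd integers. By (1), for odd $B\ge3$,

$$M(s)=\frac{c_B}{2}(s+B)\qquad\text{for }B-2\le s\le B. \tag{2}$$

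Thus $M$ is increasing and concave, with slope at most $1/4$. The function of the introduction is $f(\alpha)=\alpha M(1/\alpha)\le1$. Since $Bc_B^2$ decreases to $2/\pi$, we have $f(\alpha)^2\ge2\alpha/\pi$, with asymptotic equality as $\alpha\to0$.

We now define the *odd block projector*. If $n-k$ is even, let $b_1,\dots,b_k$ be positive odd integers with sum $n$ that differ by at most two. If $n-k$ is odd, take the sizes for $n-1$ and increase one of them by one. Partition $\{1,\dots,n\}$ uniformly at random into blocks of these sizes, and let $\ell(i)$ be the block of $i$. The $i$th column of $P$ is $\varepsilon_ie_{\ell(i)}$. By (1) and (2),

$$\sum_{\ell=1}^k\mu_{b_\ell}=kM(n/k)\ \text{ if $n-k$ is even},\qquad \sum_{\ell=1}^k\mu_{b_\ell}\ge kM(n/k)-\tfrac14\ \text{ in all cases}. \tag{3}$$

**Proposition 1.** *For the odd block projector, the projected problem is always feasible, and its feasible region is $\{Y\succeq0:\operatorname{diag}Y=\mathbf 1\}$.*

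*Proof.* We have $(P^\top YP)_{ij}=\varepsilon_i\varepsilon_jY_{\ell(i)\ell(j)}$, and every block is nonempty. ∎

Upper bounds will come from complete bipartite graphs. For a subspace $E\subseteq\mathbb R^n$ let

$$h_E(x)=\max\{\langle x,v\rangle:\ v\in E\cap[-1,1]^n\}.$$

**Proposition 2.** *Let $P$ be any random matrix with row space $E\subseteq\mathbb R^n$, and let $x$ be uniform on $\{\pm1\}^n$ and independent of $P$. There is a complete bipartite graph on $\{1,\dots,n\}$, with both sides nonempty, whose adjacency matrix $A$ satisfies*

$$\mathbb E\,\sigma_P^\le(-A)\le\frac{\mathbb E\,h_E(x)^2}{n(n-1)}\,\sigma(-A).$$

*Proof.* The complete bipartite graph with sides given by $x$ has $-A_x=(xx^\top-\mathbf 1\mathbf 1^\top)/2$. Its surplus is attained at $X=xx^\top$ and equals $(n^2-\langle\mathbf 1,x\rangle^2)/2$, which has mean $n(n-1)/2$.

Let $X=P^\top YP$ with $Y\succeq0$ and $\operatorname{diag}X\le\mathbf 1$. If $x^\top Xx>0$, then $v=Xx/\sqrt{x^\top Xx}$ lies in $E$, and $|v_i|\le\sqrt{X_{ii}}\le1$ by Cauchy–Schwarz. Hence $x^\top Xx=\langle x,v\rangle^2\le h_E(x)^2$. It follows that $\sigma_P^\le(-A_x)\le h_E(x)^2/2$.

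The claimed inequality therefore holds on average over the graphs $A_x$. Both sides vanish for $x=\pm\mathbf 1$, so it holds for some other $x$. ∎

## 3. Properties of Rademacher Sums

The majority of $b$ signs has correlation $c_b$ with each of them. The first lemma is a vector version of this fact.

**Lemma 1.** *For any unit vectors $v_1,\dots,v_b\in\mathbb R^n$ there is a map $F:\{\pm1\}^b\to\mathbb R^n$ with $\|F\|\le1$ and $\mathbb E[\varepsilon_iF(\varepsilon)]=c_bv_i$ for all $i$.*

*Proof.* The tuples $(\mathbb E[\varepsilon_iF])_{i\le b}$ with $\|F\|\le1$ form a compact convex set. Its support function at $(z_1,\dots,z_b)$ is $\mathbb E\|\sum_i\varepsilon_iz_i\|$. By separation it suffices to show that

$$\mathbb E\Big\|\sum_i\varepsilon_iz_i\Big\|\ge c_b\sum_i\|z_i\|.$$

For scalars $z_i$, the left side is convex and invariant under permutations and sign changes. It therefore does not increase when every $z_i$ is replaced by $\frac1b\sum_j|z_j|$, which proves the inequality. For vectors, apply the scalar case to $\langle z_i,g\rangle$ and average over a standard Gaussian vector $g$. ∎

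The rest of this section proves a bound in the other direction.

**Theorem 2.** *Let $S=\sum_ja_j\varepsilon_j$, where $\max_j|a_j|=1$, and let $s=\sum_ja_j^2$. Then $\mathbb E|S|\le M(s)$.*

Equality holds for an odd number of equal coefficients, so no smaller concave function can replace $M$. We may assume that $a\in[0,1]^n$. The proof has two cases, according to the distance from $a$ to the indicator vectors $\mathbf 1_I$ of sets of odd size.

**Lemma 3.** *Let $B-2<s\le B$ with $B\ge5$ odd. If $\|a-\mathbf 1_I\|^2\le1/2$ for some set $I$ of odd size, then $\mathbb E|S|\le M(s)$.*

*Proof.* Put $N=|I|$ and $W=\|a-\mathbf 1_I\|^2$. For $j\in I$ let $\delta_j=1-a_j$. Let $\bar\delta$ be the mean of these numbers, and let $\bar a=1-\bar\delta$. Define

$$\nu=\sum_{j\notin I}a_j^2,\qquad D=\nu+\sum_{j\in I}(a_j-\bar a)^2 .$$

Then $s=N\bar a^2+D$ and $W=N\bar\delta^2+D$. In particular $s\le N+1/2$, so $N\ge B-2$. We first prove that

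$$\mathbb E|S|\le\bar a\mu_N+\frac{c_{N+2}}2\,(D+\lambda\bar\delta),\qquad\text{where }\lambda=\min\{4/5,\,2\sqrt W\}. \tag{4}$$

Let $T=\sum_{j\in I}\varepsilon_j$. Since $\mathbb E[S\operatorname{sgn}T]=\bar a\mu_N$, symmetry gives

$$\mathbb E|S|=\bar a\mu_N+4\sum_{m=1,3,\dots,N}\mathbb P[T=m]\ \mathbb E[(-S)_+\mid T=m].$$

The signs on $I$, conditioned on $T=m$, can be sampled as follows. Choose a uniform set $U\subseteq I$ of size $m$ and a uniform perfect matching of $I\setminus U$. Give the sign $+1$ to $U$, and give opposite signs to each matched pair, using independent fair orientations. Given $U$ and the matching, we have $S=r+Z$, where $r=\sum_{j\in U}a_j$ and $Z$ is a Rademacher sum of variance

$$V=\nu+\sum_{\text{pairs }\{i,j\}}(a_i-a_j)^2 .$$

We have $(\delta_i-\delta_j)^2\le\delta_i^2+\delta_j^2$. Also, there are at most $(N-1)/2$ pairs, and each contributes $2(D-\nu)/(N-1)$ on average. Hence

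$$V\le W-\sum_{j\in U}\delta_j^2\qquad\text{and}\qquad\mathbb EV\le D. \tag{5}$$

Put $Q_m=4\,\mathbb E_Z(|Z|-r)_+$. Since $Z$ is symmetric and $\mathbb P[T=m]\le c_{N+2}$,

$$\mathbb E|S|\le\bar a\mu_N+\frac{c_{N+2}}2\sum_m\mathbb EQ_m .$$

For $y\ge0$ and $r>0$ we have $(y-r)_+\le y^2/(4r)$ and $(y-r)_+\le27y^4/(256r^3)$. Together with $\mathbb E_ZZ^4\le3V^2$, these give

$$Q_m\le\min\Big\{\frac Vr,\ \frac{81V^2}{64r^3}\Big\}. \tag{6}$$

Suppose that $m\ge3$, and let $z=(\sum_{j\in U}\delta_j^2)^{1/2}<1$. Then $r\ge m-z\sqrt m\ge m(1-z/\sqrt3)$. Expanding the cube shows that

$$(1-z/\sqrt3)^3-(\tfrac12-z^2)\ge\tfrac12(1-\sqrt3z)^2\ge0 .$$

By (5), it follows that $V/r^3\le m^{-3}$. Therefore

$$\sum_{m\ge3}\mathbb EQ_m\le\frac{81}{64}\Big(\frac78\zeta(3)-1\Big)D\le\frac D{15}.$$

Suppose that $m=1$, and write $r=1-\delta$, so that $\mathbb E\delta=\bar\delta$. We claim that $Q_1\le\frac{14}{15}V+\lambda\delta$.

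If $\delta\le1/5$, the second bound in (6) and $V\le1/2$ give

$$Q_1\le\frac{81}{128}\frac{V}{(1-\delta)^3}\le\Big(\frac{14}{15}+\frac85\delta\Big)V .$$

The last step follows by convexity from the cases $\delta=0$ and $\delta=1/5$. The claim holds because $8V/5\le\lambda$.

If $\delta>1/5$, the first bound in (6) gives

$$Q_1\le\frac V{1-\delta}\le\frac{14}{15}V+\delta\Big(\frac V3+\frac V{1-\delta}\Big).$$

Here $V\le\frac12-\delta^2\le\min\{\frac35(1-\delta),(1-\delta)^2\}$. The last bracket is thus at most $\frac16+\frac35<\frac45$, and also at most $V/3+\sqrt V\le2\sqrt W$. This proves the claim, and (4) follows.

By (2) and (4), it remains to show that

$$\Xi=c_B(B+N\bar a^2+D)-2Nc_N\bar a-c_{N+2}(D+\lambda\bar\delta)$$

is nonnegative. If $N=B-2$, then (1) gives $\Xi=c_B(N\bar\delta^2+(2-\lambda)\bar\delta)\ge0$. If $N=B$, it gives

$$\Xi=c_{N+2}\big(W/N+N\bar\delta^2-\lambda\bar\delta\big)\ge c_{N+2}\,\bar\delta\,(2\sqrt W-\lambda)\ge0 .$$

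Finally, let $N\ge B+2$. Put $\eta=4/5$, $q_N=c_B/c_N\ge1$ and $g_N=Bq_N^2-\eta q_N-(N-\eta)$. Using $c_{N+2}\le c_N\le c_B$ and then minimizing over $\bar a\in\mathbb R$, we get

$$\frac\Xi{c_N}\ge q_N(B+N\bar a^2)-2N\bar a-\eta(1-\bar a)\ge\frac1{q_N}\Big(g_N-\frac{\eta^2}{4N}\Big).$$

We have $g_B=0$. Suppose that $g_N\ge0$ for some odd $N\ge B$, and let $u=(N+1)/N$, so that $q_{N+2}=uq_N$. Then

$$Bq_{N+2}^2-\eta q_{N+2}=u^2(Bq_N^2-\eta q_N)+\eta q_N(u^2-u)\ge u^2N-\eta u .$$

This says that $g_{N+2}\ge(1-\eta)/N$. As $1-\eta\ge\eta^2/4$, induction gives $g_N\ge\eta^2/(4N)$ for all odd $N\ge B+2$. ∎

For the other case we use the characteristic function $\varphi(t)=\prod_j\cos(a_jt)$, as Haagerup did [9]. We replace $|y|$ by a majorant of Beurling–Selberg type [4, 15], which involves only frequencies in $[-\pi,\pi]$. Such majorants are classical, but we verify the one we need. Let

$$\widetilde M(s)=\frac{2s}\pi\int_0^{\pi/2}\cos^{s-1}t\,dt=\frac{2\,\Gamma(s/2+1)}{\sqrt\pi\,\Gamma((s+1)/2)},\qquad K(t)=\frac2{\pi^2}\,\frac{\sin t+(\pi-t)\cos t}{\sin^2t}.$$

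By Wallis's formula, $\widetilde M(b)=\mu_b$ for odd $b$.

**Lemma 4.** *For $a\in[0,1]^n$ with $s\ge1$,*

$$\mathbb E|S|\le\widetilde M(s)-\int_0^{\pi/2}\big(\varphi(t)+\varphi(\pi-t)\big)K(\pi-t)\,dt .$$

*Proof.* Define the even function $H(y)=\frac4{\pi^2}+\int_0^\pi(1-\cos ty)K(t)\,dt$. Since $K$ is the derivative of $-\frac2{\pi^2}(\pi-t)/\sin t$, integration by parts gives

$$H(y)=\frac4{\pi^2}\cos^2\frac{\pi y}2+\frac{2y}{\pi^2}J(y),\qquad J(y)=\int_0^\pi(\pi-t)\frac{\sin ty}{\sin t}\,dt .$$

For $y\ge0$,

$$J(y+2)-J(y)=2\int_0^\pi(\pi-t)\cos((y+1)t)\,dt=\frac{4\cos^2(\pi y/2)}{(y+1)^2}.$$

Moreover $J(y)\to\pi^2/2$ as $y\to\infty$, by the Dirichlet integral and the Riemann–Lebesgue lemma. Summing the differences, we obtain

$$H(y)=y+\frac4{\pi^2}\cos^2\frac{\pi y}2\,\Big(1-2y\sum_{m=1,3,\dots}\frac1{(y+m)^2}\Big).$$

For $y>0$, convexity gives $2\sum_m(y+m)^{-2}\le\int_y^\infty u^{-2}du=1/y$. Hence $H(y)\ge|y|$ on $\mathbb R$.

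We now take the expectation of $H(S)$ and fold the integral at $\pi/2$. We have

$$K(t)-K(\pi-t)=\frac2\pi\frac{\cos t}{\sin^2t},\qquad\int_0^{\pi/2}K(\pi-t)\,dt=\frac1\pi-\frac2{\pi^2},$$

and therefore

$$\mathbb EH(S)=\frac2\pi+\frac2\pi\int_0^{\pi/2}(1-\varphi(t))\frac{\cos t}{\sin^2t}\,dt-\int_0^{\pi/2}\big(\varphi(t)+\varphi(\pi-t)\big)K(\pi-t)\,dt .$$

The function $-t^{-2}\ln\cos t$ is increasing on $(0,\pi/2)$, so

$$\varphi(t)\ge\cos^st\qquad\text{for }0\le t\le\pi/2. \tag{7}$$

When $\varphi(t)$ is replaced by $\cos^st$, one more integration by parts shows that the first two terms sum to $\widetilde M(s)$. ∎

Between odd integers $\widetilde M$ is slightly larger than $M$. The next lemma bounds the excess.

**Lemma 5.** *Let $s=B-2+2\theta$, with $B\ge3$ odd and $0\le\theta\le1$. Then*

$$\widetilde M(s)-M(s)\le\frac{\theta(1-\theta)c_B}{s+B}.$$

*Proof.* Let $\kappa(x)=1/(1+e^{-x})$. The integral formula for the digamma function gives

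$$\beta(s):=(\ln\widetilde M)'(s)=\int_0^\infty e^{-(s+1)x}\kappa(x)\,dx .$$

Hence

$$2\beta^2+\beta'=\int_0^\infty e^{-(s+1)x}\int_0^x\big(2\kappa(y)\kappa(x-y)-\kappa(x)\big)\,dy\,dx .$$

The inner integrand has the sign of $(1-e^{-y})(1-e^{y-x})\ge0$. Thus $(\widetilde M^2)''=2\widetilde M^2(2\beta^2+\beta')\ge0$. Since $\mu_B-\mu_{B-2}=c_B$, convexity yields

$$\widetilde M(s)^2\le(1-\theta)\mu_{B-2}^2+\theta\mu_B^2=M(s)^2+\theta(1-\theta)c_B^2 .$$

Therefore $\widetilde M(s)-M(s)\le\theta(1-\theta)c_B^2/(2M(s))$, and we conclude by (2). ∎

**Lemma 6.** *Let $B-2<s\le B$ with $B\ge5$ odd. If $\|a-\mathbf 1_I\|^2>1/2$ for every set $I$ of odd size, then $\mathbb E|S|\le M(s)$.*

*Proof.* Fix $t\in(0,\pi/2)$, and put $\tau=\pi-t$ and $x=\pi/2-t$. Since $\tan u\ge u$, we have

$$\cos q\le e^{-(q^2-p^2)/2}\cos p\qquad\text{for }0\le p\le q\le\pi/2 .$$

We apply this with $p=a_jt$. Let $I=\{j:\cos(a_j\tau)<0\}$. For $j\notin I$ take $q=a_j\tau$, so that $q^2-p^2=2\pi xa_j^2$. For $j\in I$ take $q=\pi-a_j\tau$, so that

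$$q^2-p^2=\pi(1-a_j)(\pi-2a_jx)\ge2\pi x(1-a_j)^2 .$$

Multiplying over $j$ gives $|\varphi(\tau)|\le e^{-\pi x\|a-\mathbf 1_I\|^2}\varphi(t)$. If $\varphi(\tau)<0$, then $|I|$ is odd and the hypothesis applies. Whatever the sign of $\varphi(\tau)$, (7) therefore gives

$$\varphi(t)+\varphi(\tau)\ge(1-e^{-\pi x/2})\cos^st .$$

Also $\sin t-t\cos t=\int_0^tu\sin u\,du\ge\frac13\sin^3t$, so $K(\pi-t)\ge\frac2{3\pi^2}\sin t$. By Lemma 4,

$$\mathbb E|S|\le\widetilde M(s)-\frac2{3\pi^2}G(s),\qquad G(s)=\int_0^{\pi/2}(1-e^{-\pi x/2})\sin^sx\,\cos x\,dx .$$

The function $G$ is decreasing. The function $(s+1)G(s)$ is increasing, because it is the mean of an increasing function under the distribution function $\sin^{s+1}x$. Put $\omega=\pi/2$ and $\xi=e^{-\pi^2/4}$. The identity $16\sin^4x\cos x=2\cos x-3\cos3x+\cos5x$ gives

$$5G(4)=1-\frac5{16}\Big(\frac{2(\omega+\xi)}{\omega^2+1}-\frac{3(\omega-3\xi)}{\omega^2+9}+\frac{\omega+5\xi}{\omega^2+25}\Big)=0.786\ldots$$

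Consequently $\frac2{3\pi^2}G(s)\ge0.053/\max\{5,s+1\}$. By Lemma 5, it suffices to check that

$$\theta(1-\theta)\,c_B\,\frac{\max\{5,s+1\}}{s+B}\le0.053 .$$

For $B\ge7$ the left side is at most $\frac14\cdot\frac5{16}\cdot\frac47<0.045$. For $B=5$, put $d=|s-4|$. Then $\theta(1-\theta)=(1-d^2)/4$, and the last fraction is at most $5/(9-d)$. Since $1-d^2\le0.112\,(9-d)$ for all real $d$, the left side is at most $\frac{15}{32}\cdot0.112=0.0525$. ∎

*Proof of Theorem 2.* Lemmas 3 and 6 cover $s>3$. For $s\le3$, assume that $a_1=1$ and let $Z=S-\varepsilon_1$. Then

$$\mathbb E|S|=\mathbb E\max\{1,|Z|\}\le1+\tfrac14\mathbb EZ^2=\frac{s+3}4=M(s).\qquad∎$$

## 4. Optimality Bounds for the Projected Problem

We first solve the geometric problem raised by Proposition 2. We use John's theorem [11] in the following form. If $p_1,\dots,p_n$ span $\mathbb R^k$, then some invertible linear map takes them to vectors $u_1,\dots,u_n$ of norm at most one, for which there are weights $w_i\ge0$ satisfying

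$$\sum_iw_iu_iu_i^\top=I_k,\qquad\|u_i\|=1\text{ whenever }w_i>0. \tag{8}$$

Taking traces gives $\sum_iw_i=k$.

**Theorem 7 (Mean Width of Cube Sections).** *Every subspace $E\subseteq\mathbb R^n$ of dimension at most $k$ satisfies*

$$\mathbb E\,h_E(\varepsilon)\le kM(n/k)=nf(k/n).$$

*If $n-k$ is even, equality holds for the row space of any realization of the odd block projector.*

*Proof.* By enlarging $E$ we may assume that $\dim E=k$. Apply John's theorem to the columns of a $k\times n$ matrix with row space $E$. Then $E=\{(\langle u_j,y\rangle)_{j\le n}:y\in\mathbb R^k\}$. By (8), every $v\in E$ satisfies $v_j=\sum_iw_i\langle u_i,u_j\rangle v_i$. Hence

$$h_E(\varepsilon)\le\sum_iw_i\Big|\sum_j\langle u_i,u_j\rangle\varepsilon_j\Big| .$$

If $w_i>0$, the coefficients of the inner sum have absolute value at most one, with equality for $j=i$. So Theorem 2 applies with $s_i=\sum_j\langle u_i,u_j\rangle^2$. Moreover $\sum_iw_is_i=\sum_j\|u_j\|^2\le n$. As $M$ is concave and increasing,

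$$\mathbb E\,h_E(\varepsilon)\le\sum_{i:\,w_i>0}w_iM(s_i)\le kM(n/k).$$

For a block projector, $h_E$ is the sum of the absolute values of the signed block sums. Its mean is $\sum_\ell\mu_{b_\ell}$, and (3) gives equality. ∎

We can now prove the main result.

**Theorem 8 (Optimal Guarantee).** *Let $1\le k\le n$ and $n\ge2$.*

*(a) The odd block projector satisfies, for every symmetric $C$ with zero diagonal,*

$$\mathbb E\,\sigma_P(C)\ge\Big(f(k/n)^2-\frac2{n-1}\Big)\sigma(C).$$

*(b) For every random $k\times n$ matrix $P$ there is a complete bipartite graph, with both sides nonempty, such that*

$$\mathbb E\,\sigma_P^\le(-A)\le\Big(f(k/n)^2+\frac2{n-1}\Big)\sigma(-A).$$

*Proof.* (a) Write an optimal solution of the original problem as $X^*_{ij}=\langle v_i,v_j\rangle$, with unit vectors $v_i$. Fix the partition. For each block $\ell$, let $F_\ell$ be the map given by Lemma 1 for the vectors of that block, evaluated at the signs of that block. Set $Y_{\ell\ell'}=\langle F_\ell,F_{\ell'}\rangle$ for $\ell\ne\ell'$, and $Y_{\ell\ell}=1$. This is a Gram matrix plus a nonnegative diagonal matrix, so it is feasible by Proposition 1.

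Let $X=P^\top YP$ and $i\ne j$. If $i$ and $j$ lie in the same block, then $X_{ij}=\varepsilon_i\varepsilon_j$ has mean zero. If they lie in different blocks $\ell$ and $\ell'$, independence gives

$$\mathbb E_\varepsilon X_{ij}=\big\langle\mathbb E[\varepsilon_iF_\ell],\mathbb E[\varepsilon_jF_{\ell'}]\big\rangle=c_{b_\ell}c_{b_{\ell'}}X_{ij}^* .$$

The probability that $\ell(i)=\ell$ and $\ell(j)=\ell'$ is $b_\ell b_{\ell'}/(n(n-1))$. Thus $\mathbb EX_{ij}=\rho X^*_{ij}$ for all $i\ne j$, where

$$\rho=\frac{\big(\sum_\ell\mu_{b_\ell}\big)^2-\sum_\ell\mu_{b_\ell}^2}{n(n-1)} .$$

Since $C$ has zero diagonal, $\mathbb E\,\sigma_P(C)\ge\mathbb E\langle C,X\rangle=\rho\,\sigma(C)$. Write $f=f(k/n)$. By (3) and $\mu_b^2\le b$, the numerator of $\rho$ is at least $(nf-\frac14)^2-n\ge n^2f^2-\frac32n$. As $\sigma(C)\ge0$, this proves (a).

(b) Fix $P$, with row space $E$. Flipping one coordinate of $x$ changes $h_E(x)$ by at most two, so the Efron–Stein inequality gives $\operatorname{Var}_xh_E(x)\le n$. By Theorem 7, $\mathbb E_xh_E(x)^2\le n^2f^2+n$. Now average over $P$ and apply Proposition 2. ∎

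Since $f(k/n)^2\ge2k/(\pi n)$, the theorem determines the optimal guarantee up to a factor $1+O(1/k)$, uniformly in $n$. The guarantee is $(1+3k/n)^2/16+O(1/n)$ for $k\ge n/3$. It is asymptotic to $2k/(\pi n)$ when both $k$ and $n/k$ tend to infinity.

The experiments of [8] report the *relative quality* $(\operatorname{Tr}L+\sigma_P(-A))/(\operatorname{Tr}L+\sigma(-A))$. Theorem 8 also settles the question for this measure.

**Corollary 1.** *The largest expected relative quality that an oblivious projector can ensure on all nonempty graphs with nonnegative weights is within $1/(n-1)$ of $(1+f(k/n)^2)/2$. The same holds for unweighted graphs.*

*Proof.* For these graphs $0\le\sigma(-A)\le\operatorname{Tr}L$, with equality on the right for bipartite graphs. Retaining a fraction $\rho\le1$ of the surplus therefore gives relative quality at least $(1+\rho)/2$, and exactly this value on bipartite graphs. Apply both parts of Theorem 8. ∎

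The limiting values for some projection sizes are as follows.

| $k/n$ | $1/20$ | $1/10$ | $1/5$ | $1/3$ | $1/2$ |
|---|---|---|---|---|---|
| Block sizes | 19, 21 | 9, 11 | 5 | 3 | 1, 3 |
| Surplus retained (%) | 3.26 | 6.68 | 14.06 | 25.00 | 39.06 |
| Relative quality (%) | 51.63 | 53.34 | 57.03 | 62.50 | 69.53 |

Lastly, we compare the optimum with the projector of [7, 8]. Gaussian tails force its row space to meet the cube in a set of small radius. The argument applies equally to dense and to very sparse matrices.

**Theorem 9 (Bernoulli–Gaussian Projectors).** *Let the entries of $P\in\mathbb R^{k\times n}$ be independent, each a centered Gaussian with probability $\gamma\in(0,1]$ and zero otherwise. There is a complete bipartite graph, with both sides nonempty, such that*

$$\mathbb E\,\sigma_P^\le(-A)\le(1+o(1))\,\frac{k}{2n\ln(n/k)}\,\sigma(-A),$$

*where $o(1)\to0$ as $n/k\to\infty$, uniformly in $k$ and $\gamma$.*

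*Proof.* Put $b=n/k$. Let $E$ be the row space of $P$, let $\Pi$ be the orthogonal projection onto $E$, and let $R=\max\{\|v\|:v\in E\cap[-1,1]^n\}$. Then $h_E(x)\le R\|\Pi x\|$ and $\mathbb E_x\|\Pi x\|^2\le k$. By Proposition 2, it suffices to prove that $\mathbb ER^2\le(1+o(1))\,n/(2\ln b)$.

The value $R$ is attained at a vertex $v$ of $E\cap[-1,1]^n$. At a vertex, the columns $p_i$ with $|v_i|=1$ span the column space of $P$. Choose a basis among them, indexed by $I$, and let $\chi\in\{\pm1\}^I$ be the corresponding entries of $v$. Then $v=P^\top y$, where $y=(P_I^\top)^\dagger\chi$ and $\dagger$ denotes the pseudoinverse. There are at most $(2eb)^k$ pairs $(I,\chi)$ with $|I|\le k$.

Fix such a pair and condition on $P_I$. The variables $\langle p_j,y\rangle$ for $j\notin I$ are then independent, and each is a mixture of centered Gaussians. For $\lambda>0$ and a standard Gaussian $g$, let

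$$\Psi=\sup_{t\ge0}\ \mathbb E\big[e^{\lambda t^2g^2}\mathbf 1_{\{|tg|\le1\}}\big]\ge1 .$$

Summing $e^{\lambda\|P^\top y\|^2}\mathbf 1_{\{\|P^\top y\|_\infty\le1\}}$ over all pairs gives

$$\mathbb Ee^{\lambda R^2}\le(2eb)^k\,e^{\lambda k}\,\Psi^n. \tag{9}$$

For large $b$, take $\lambda=(\ln b)^3/b$ and define $u$ by $\mathbb P[|g|>u]=\lambda$. Then $u^2=(2+o(1))\ln b$. If $t\ge1/u$, the expectation defining $\Psi$ is at most $e^\lambda(1-\lambda)\le1$. If $t<1/u$, it is at most $1+(e^\lambda-1)/u^2$, because $e^{\lambda z}\le1+(e^\lambda-1)z$ for $z\in[0,1]$. Jensen's inequality and (9) now give

$$\frac{\mathbb ER^2}n\le\frac{\ln(2eb)}{\lambda b}+\frac1b+\frac{e^\lambda-1}{\lambda u^2}=\frac{1+o(1)}{2\ln b}.\qquad∎$$

When $k$ and $n/k$ tend to infinity, the guarantee of the odd block projector thus exceeds that of every Bernoulli–Gaussian projector by a factor of at least $(4/\pi-o(1))\ln(n/k)$.

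## 5. Computational Complexity

A general projector reduces the order of the matrix variable but keeps all $n$ diagonal constraints. A standard interior point method then still solves a linear system of order $n$ in each iteration.

For the odd block projector, Proposition 1 shows that only $k$ distinct constraints remain. The matrix $PCP^\top$ is formed by adding signed entries of $C$, in $O(n+k^2+\operatorname{nnz}C)$ operations. The projected problem is itself a MAXCUT-type relaxation of order $k$, for which an interior point iteration costs $O(k^3)$ operations [10]. Each entry of the lifted solution is read from $Y$ in constant time.

## 6. Conclusion

We have determined the best worst-case guarantee of an oblivious projection of the MAXCUT relaxation, for every ratio $k/n$. It is attained by a projector with one nonzero entry per column, which is always feasible and has no density to tune. Complete bipartite graphs show that no other distribution does better, up to the term $O(1/n)$.

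The guarantees are in expectation and concern the worst instance. They do not exclude that denser projectors do better on particular families, such as the random graphs tested in [8]. We have not determined the exact $O(1/n)$ term, or whether the constant in Theorem 9 is sharp. It would also be of interest to find optimal projectors for higher levels of the Lasserre hierarchy.
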